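# Dual Purpose Learning with Self-Funded Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a system in which every example is either sent to a reviewer, who labels it, or handled by a model, which receives no feedback. Amin, DeSalvo and Rostamizadeh [2021] learn such a system by paying for extra reviews during training. We ask whether the system's own review budget can be enough to learn it at the fast rate $1/t$. We show that it can: two accurate systems that differ can be merged into one that needs fewer reviews, and the savings pay for telling them apart. For linear models with margin-based requesters, Gaussian features and arbitrary labels, we give a polynomial-time algorithm that never exceeds the request rate $\rho$. Its conditional loss in round $t$ is $O(\eta)+\tilde O(\mathrm{poly}(d)/(\rho t))$, where $\eta$ is the optimum. When $\eta=0$, it makes polylogarithmically many mistakes in $T$ rounds. In contrast, we prove that any learner with the same budget that uses only margin-based requesters makes $\tilde\Omega(\sqrt T)$ mistakes.

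## 1 Introduction

Suppose a spam filter sends the fraction $\rho$ of messages with the smallest margin to human reviewers, and that these reviews are its only source of labels. The best such filter may place its review band over a region where labels are pure noise. The labels it collects then say little, and each review moved out of the band costs a mistake with probability $1/2$.

Amin et al. [2021] formalize this tension as *dual purpose labeling*. Their algorithm, DPL-IWAL, reaches excess conditional loss $\tilde O(1/\sqrt t)$ using $\tilde O(\theta\eta T+\theta\sqrt T)$ requests on top of the $\rho T$ of the reference system. Here $\eta$ is the optimal loss and $\theta$ is a disagreement coefficient. The algorithm is not efficient, and the efficient variant they test on linear models has no guarantee.

We study a learner that gets no extra requests, and ask how many mistakes it must make when a nearly perfect system exists. A simple calculation suggests $\sqrt T$. Diverting $m$ reviews costs about $m$ mistakes and leaves an error rate of about $1/m$, for a total of $m+T/m$.

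Our first result shows that a learner using only margin-based requesters cannot beat this calculation, up to logarithmic factors. This holds for Gaussian features in the plane with $\eta=0$, even if the learner can vary the width of its band.

Our second result shows that an improper learner can beat it at the same request rate. Given two accurate systems, the learner need only request where both do. The budget this frees grows with the distance between them, and so does the region that must be explored. The learner can therefore explore that region at a rate that does not decay. For every finite class and every marginal, this gives loss $O(\eta)+\tilde O((\theta+1/\rho)/t)$.

Our main result carries this out in polynomial time for margin-based systems under Gaussian features. It assumes nothing about the labels and does not need to know $\eta$. Together with the lower bound, it separates proper from improper learning by $\tilde\Omega(\sqrt T)$ against $\mathrm{polylog}(T)$ mistakes, with no difference in labeling cost.

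### 1.1 Related Work

Gangrade et al. [2021] also study labels that arrive only on abstention. They compete with the error-free classifier that abstains least, and prove that the product of mistakes and excess abstentions must be $\Omega(T)$. In their lower bound the competitor's abstention rate is unknown. Our competitor obeys a known cap, and our results show that the tradeoff can then be avoided.

On the computational side, localization [Awasthi et al., 2017] learns Gaussian halfspaces up to a constant factor. It counts arbitrary labels inside the review band as noise, so it gives $O(\eta+\rho)$ here. The case $\eta=0$ is a form of reliable learning, for which Diakonikolas et al. [2024] need time quasi-polynomial in the inverse accuracy. Huang and Juba [2025] obtain conditional error $\tilde O(\sqrt{\mathrm{opt}})$ with halfspace selectors. Diakonikolas et al. [2026] obtain $(1+c)$-approximations for functions of several halfspaces under marginals that are smooth relative to the Gaussian. None of these works ties labels to abstentions. Our online algorithm needs a further guarantee from its batch subroutine: the budget left unused must be nearly proportional to the remaining uncertainty about the optimum.

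Several of our tools are borrowed. Elimination and its analysis follow Balcan et al. [2006] and Hanneke [2007], and label imputation follows Dasgupta et al. [2007]. The polynomial filter follows Diakonikolas et al. [2018], and Goel et al. [2024] use such filters as rejection rules. Searching a subspace found from low-degree moments follows Diakonikolas et al. [2021, 2024]. Bousquet and Zhivotovskiy [2021] and Puchkin and Zhivotovskiy [2021] also profit from two distant near-optimal classifiers. They add abstentions where the two disagree, whereas we remove them.

## 2 Setting and Preliminaries

Examples $(x,y)$ with $y\in\{-1,1\}$ are drawn i.i.d. from a distribution $\mathcal D$. We write a hypothesis–requester pair $(h,r)$ as a single *rule* $f$, equal to $0$ where $r(x)=1$ and to $\mathrm{sgn}\,h(x)$ elsewhere. Define
$$\mathrm{rate}(f)=\Pr[f(x)=0],\qquad \mathrm{err}(f)=\Pr[f(x)=-y],\qquad L(f)=\frac{\mathrm{err}(f)}{1-\mathrm{rate}(f)}.$$
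Thus $L$ is the conditional misclassification loss. Fix $\rho\in(0,1/2]$. Rules of rate at most $\rho$ satisfy $\mathrm{err}\le L\le2\,\mathrm{err}$. Given a reference class $\mathcal F$ of such rules, let $\eta=\min_{f\in\mathcal F}L(f)$.

In round $t$ the learner chooses a possibly randomized rule $f_t$ and sees $x_t$. It sees $y_t$ only if $f_t(x_t)=0$. The rate and error of $f_t$ are taken conditionally on the past and averaged over its fresh coins. The learner *keeps the budget* if $\mathrm{rate}(f_t)\le\rho$ in every round, after every history.

In the *Gaussian margin problem*, $x$ has the standard Gaussian law $\mu$ on $\mathbb R^d$, with $d\ge2$, and the law of $y$ given $x$ is arbitrary. For a unit vector $w$, let
$$f_{w,s}(x)=\mathrm{sgn}(w\cdot x)\,\mathbf 1[|w\cdot x|>s].$$
The reference class is $\{f_{w,\tau}:\|w\|=1\}$, where $\tau$ is the threshold that gives rate $\rho$. We have $\rho\le\tau\le0.68$. These are linear models, each paired with its own margin-based requester. Let $w^*$ be an optimal vector.

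Throughout, $g$ is a standard normal variable, $\angle$ denotes angle, and $c,C$ are positive absolute constants that may change from line to line. Running times count real arithmetic operations.

## 3 Lower Bound

A *margin learner* chooses, before each round, a slab $\{x:|u_t\cdot x|\le s_t\}$ of any direction and any width. It requests exactly on that slab and predicts arbitrarily elsewhere. This includes every proper learner in the sense of Amin et al. [2021] for these requesters.

The hard instance has two nearly parallel review bands, with noise on their intersection. The two candidate systems contradict each other only on a small region far from the origin. A slab that reaches this region must either uncover some noise or spend more budget.

**Theorem 1.** *Let $d=2$ and $T\ge60$. For every margin learner there is a Gaussian margin problem with $\eta=0$ on which, over $T$ rounds,*
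$$\mathbb E[\text{mistakes}]+\big(\mathbb E[\text{requests}]-\rho T\big)_+\ \ge\ \frac{c\,\rho^6\sqrt T}{(\ln T)^{3/2}}-1 .$$

The proof is in Appendix A.

## 4 Self-Funded Labeling Algorithm

In the instance above, an improper learner could request only on the intersection of the two bands. In general, a *merge* of $f$ and $f'$ is a rule that requests exactly where both request, and elsewhere copies one of the two that does not.

**Lemma 1.** *Let $f,f'$ have rate at most $\rho'$, and put $b=\Pr[f(x)f'(x)=-1]$. Then $b\le\mathrm{err}(f)+\mathrm{err}(f')$. Every merge has error at most $\mathrm{err}(f)+\mathrm{err}(f')$ and rate at most $\rho'-(\Pr[f\ne f']-b)/2$.*

*Proof.* Where the rules contradict each other, one of them errs. Every error of the merge is copied from one of them. Exactly one of them requests with probability $\Pr[f\neq f']-b$, and this probability also equals $\mathrm{rate}(f)+\mathrm{rate}(f')-2\Pr[f=f'=0]$. ∎

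For a finite class, we merge the two surviving rules that are farthest apart. For the Gaussian margin problem we do not know how to find such a pair efficiently. We use instead a batch learner, FIT, which returns a rule together with a center $w$ and a radius $\alpha$.

**Proposition 1.** *Let $\varepsilon\le10^{-3}$, $\delta\le1/2$, $K=\lceil C_0\ln(d/(\varepsilon\delta))\rceil$ and $n=\lceil d^6K^6/\varepsilon\rceil$, where $C_0$ is a large absolute constant. Given $n$ i.i.d. labeled examples with marginal $\mu$, FIT runs in time $\mathrm{poly}(d/(\varepsilon\delta))$. It either fails or returns $(f,w,\alpha)$, where $f$ predicts by a homogeneous halfspace. Every output satisfies*

(i) $\mathrm{rate}(f)\le\rho-\min\{\rho,\alpha/(4K)\}$.

*With probability at least $1-\delta$, the following also hold.*

(ii) *Any output satisfies $\mathrm{err}(f)\le7\varepsilon$ and $\mathrm{err}(f_{w,\tau+K\alpha})\le5\varepsilon$.*

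(iii) *If a unit vector $w^*$ has $\mathrm{err}(f_{w^*,\tau})\le10^{-5}\varepsilon$, then FIT does not fail, and $\angle(w,w^*)\le3\alpha$.*

The radius $\alpha$ need not be small, since many directions may be equally good. What matters is that it appears in both (i) and (iii). By (iii), further labels are needed only on the *rim*
$$Z(w,\alpha)=\{x:\ \big||w\cdot x|-\tau\big|\le K\alpha\},\qquad \mu(Z(w,\alpha))\le2K\alpha.$$
By (i), the unused budget pays for a fraction $\min\{\rho,1/(8K^2)\}$ of the rim, whatever the value of $\alpha$.

FIT tries to narrow a candidate's band and to cover the exposed errors with a much smaller request region. When it cannot, the first four moments of the uncovered errors reveal a low-dimensional subspace in which to move the candidate. This search produces a short list of candidates. If two accurate ones are far apart, FIT merges them. Otherwise it halves $\alpha$. Appendix B.2 gives the details.

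> **Algorithm 1: DPL-Fund**
>
> Start with any rule $f$ that never requests, $Z=\mathbb R^d$ and $\kappa=\rho$.
>
> For epochs $k=0,1,\dots$, set $\varepsilon_k=10^{-3}2^{-k}$ and $\delta_k=\delta2^{-k-2}$, and take $K_k,n_k$ from Proposition 1.
>
> 1. Mark each round independently with probability $\kappa$. Request if $f(x_t)=0$, or if the round is marked and $x_t\in Z$. Otherwise predict $f(x_t)$.
> 2. Store each marked $x_t$ with a label. Use $y_t$ if $x_t\in Z$. Outside $Z$, use $\mathrm{sgn}(w\cdot x_t)$ if $|w\cdot x_t|>\tau$, and a fair coin otherwise.
> 3. After $n_k$ marked rounds, run FIT on this epoch's stored examples. If it fails, use the current $f$ forever.
> 4. Otherwise adopt its output $(f,w,\alpha)$. Set $Z=Z(w,\alpha)$, with $K=K_k$, and $\kappa=\min\{\rho,1/(8K_k^2)\}$.

## 5 Generalization and Label Complexity Guarantees

We first state what merging achieves without regard to computation. For a finite class $\mathcal F$, let $f^*$ minimize $\mathrm{err}$, and define
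$$\theta=\sup_{\Lambda>0}\frac1\Lambda\Pr\big[f(x)\ne f^*(x)\text{ for some }f\in\mathcal F\text{ with }\Pr[f\ne f^*]\le\Lambda\big].$$
This is the coefficient of Hanneke [2007] applied to three-valued rules. Amin et al. use a loss-based variant.

**Theorem 2.** *Let $\mathcal F$ be any finite class of rules of rate at most $\rho$, let the marginal be arbitrary and known, and let $\delta\le1/2$. There is a learner that keeps the budget and, with probability at least $1-\delta$, satisfies for all $t$*
$$L(f_t)\le C\eta+C\Big(\theta+\frac1\rho\Big)\frac{\ln(|\mathcal F|t/\delta)}{t}.$$

The theorem applies in particular to a product $\mathcal H\times\mathcal R_\rho$ of hypotheses and requesters. When $\eta=0$ and $\theta$ is bounded, it improves the guarantee for DPL-IWAL from $1/\sqrt t$ to $1/t$ and removes all additional requests. It does not conflict with the lower bound of Amin et al., which requires leading constant one on $\eta$.

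Our main theorem is the efficient counterpart.

**Theorem 3.** *For every Gaussian margin problem and every $\delta\le1/2$, DPL-Fund keeps the budget and runs its first $t$ rounds in time $\mathrm{poly}(d,t,1/\delta)$. With probability at least $1-\delta$, for all $t$,*
$$L(f_t)\le C\eta+\frac{C\,d^6\ln^8(dt/\delta)}{\rho\,t}.$$

Taking $\delta=1/(2T)$ and summing over rounds gives the following.

**Corollary 1.** *Over $T$ rounds, DPL-Fund makes in expectation at most $\rho T$ requests and at most $C\eta T+Cd^6\rho^{-1}\ln^9(dT)$ mistakes.*

On the instances of Theorem 1, this is $O(\rho^{-1}\ln^9T)$ mistakes. The factor $1/\rho$ is necessary. With probability at least $1/2$, a learner that keeps the budget sees no label in its first $\lfloor1/(2\rho)\rfloor$ rounds, and so cannot distinguish $y=\mathrm{sgn}(x_1)$ from its negation.

## 6 Conclusion

We showed that a dual purpose learner can pay for exploration by requesting only where two accurate systems both would. This yields fast rates within the original budget, and a polynomial-time algorithm for Gaussian margin problems. Margin-based requesters alone cannot attain these rates.

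Our upper bounds lose a constant factor on $\eta$. In Theorem 3 that factor and the running time are far too large for practical use. That theorem also compares against models paired with their own bands. We have not obtained an efficient algorithm when the model and the band have unrelated directions.

## References

- K. Amin, G. DeSalvo, A. Rostamizadeh. Learning with labeling induced abstentions. *NeurIPS*, 2021.
- P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. *JACM*, 2017.
- M.-F. Balcan, A. Beygelzimer, J. Langford. Agnostic active learning. *ICML*, 2006.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
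- O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- S. Dasgupta, D. Hsu, C. Monteleoni. A general agnostic active learning algorithm. *NIPS*, 2007.
- I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
- I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
- I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
- I. Diakonikolas, L. Ren, N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238, 2024.
- A. Gangrade, A. Kag, A. Cutkosky, V. Saligrama. Online selective classification with limited feedback. *NeurIPS*, 2021.
- S. Goel, A. Shetty, K. Stavropoulos, A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.
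- S. Hanneke. A bound on the label complexity of agnostic active learning. *ICML*, 2007.
- J. Huang, B. Juba. Distribution-specific agnostic conditional classification with halfspaces. arXiv:2502.00172, 2025.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- N. Puchkin, N. Zhivotovskiy. Exponential savings in agnostic active learning through abstention. *COLT*, 2021.

## A Lower Bound Proof

**Construction.** Put $R_0=\sqrt{\ln T}\ge2$, $\beta=\arcsin(\tau/R_0)<\pi/8$ and $u_a=(\cos a,\sin a)$. Let $f_\pm=f_{u_{\pm\beta},\tau}$, and define
$$N=\{f_+=f_-=0\},\qquad \Gamma=\{f_+f_-=-1\}.$$
Under $\mathcal D_\pm$, the label is a fair coin on $N$ and equals $f_\pm(x)$ on $\Gamma$. Elsewhere it is the unique nonzero value among $f_+(x),f_-(x)$. The rule $f_\pm$ never errs under $\mathcal D_\pm$, so $\eta=0$ in both cases.

We use polar coordinates, where $\Pr[\|x\|>R]=e^{-R^2/2}$. Let $\omega(R)=\arcsin(\tau/R)$. The set $\Gamma$ has no points of radius at most $R_0$. At radius $R>R_0$, it consists of two arcs centered at $\pm\pi/2$, each of half-length $\beta-\omega(R)$. For $R\ge R_0+1/R_0$, this half-length is at least $\sin\beta-\sin\omega(R)\ge\tau/(2R_0^3)$. Hence
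$$\mu(\Gamma)\ge \frac{c\,\tau}{R_0^3\sqrt T}.\tag{1}$$

For a slab $G$, let $\ell(G)=\mu(N\setminus G)$ and $\xi(G)=\mu(G)-\rho$, with positive and negative parts $\xi_+,\xi_-$. Let $G_0$ be the parallel slab of half-width $\tau$. By symmetry we may take its normal to be $u_a$ with $a\in[0,\pi/2]$.

**Rotating a slab.** At radius $R>R_0$, the slab $G_0$ consists of arcs centered at $a\pm\pi/2$ of half-length $\omega(R)$. Each meets $\Gamma$ in length at most $(\beta-a)_+$. Therefore
$$\mu(G_0\cap\Gamma)\le\frac{(\beta-a)_+}{\pi\sqrt T}.$$

Suppose $a\le\beta$, and consider the radii for which $\chi=\arccos(\tau/R)$ lies in $[\beta/4,\beta/2]$. Since $R^2=\tau^2(1+\tan^2\chi)\le1$, these radii have probability at least $c(\tau\beta)^2$. At each of them, the angles $(\chi-\beta,\beta-\chi)$ lie in $N$, and the angles $(a-\chi,a+\chi)$ lie outside $G_0$. The overlap has length $\min\{2\chi,\beta-a\}\ge(\beta-a)/2$. So $\ell(G_0)\ge c(\tau\beta)^2(\beta-a)$. For every $a$, we conclude that
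$$\sqrt T\,\mu(G_0\cap\Gamma)\le C(\tau\beta)^{-2}\ell(G_0).$$

**Widening a slab.** Let $G\supseteq G_0$ have half-width $s$. Then $\ell(G_0)\le\ell(G)+\xi_+(G)$. Moreover, $G\setminus G_0$ occupies at most a fraction $C\xi_+(G)$ of every circle of radius at least $2$. Indeed, for $s\le1$ the fraction is at most $s-\tau\le C\xi_+(G)$, and for $s>1$ we have $\xi_+(G)\ge0.18$. Since $\Pr[\|x\|>R_0]=1/\sqrt T$,
$$\sqrt T\,\mu(G\cap\Gamma)\le C(\tau\beta)^{-2}\big(\ell(G)+\xi_+(G)\big).\tag{2}$$
For $G\subseteq G_0$, inequality (2) follows by monotonicity.

**Narrowing a slab.** The set $N$ is a rhombus circumscribed about the disk of radius $\tau$, and its consecutive side normals are at least $2\beta$ apart. Consider a tangent to the disk whose normal makes angles $\psi_1,\psi_2$ with the neighboring side normals. It meets $N$ in length at least
$$\tau\big(\tan(\psi_1/2)+\tan(\psi_2/2)\big)\ge\tau\beta.$$
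By convexity and symmetry, every line $\{u_a\cdot x=s'\}$ with $|s'|\le\tau$ meets $N$ in a segment at least this long. The segment contains $s'u_a$, so its conditional Gaussian probability is at least $c\tau\beta$. Integrating over $G_0\setminus G$ gives
$$\xi_-(G)\le C\,\ell(G)/(\tau\beta).\tag{3}$$

**Coupling.** Under $\mathcal D_+$, let $G_t$ be the learner's slabs, and let $W$ be the left side of the bound in Theorem 1. Labels on $N$ are fair coins, so $\sum_t\mathbb E\,\ell(G_t)\le2W$. Also $\sum_t\mathbb E\,\xi(G_t)\le W$. Writing $\xi_+=\xi+\xi_-$ and applying (2) and (3),
$$I:=\sum_t\mathbb E\,\mu(G_t\cap\Gamma)\le\frac{CW}{(\tau\beta)^3\sqrt T}.$$
If $I>1/2$, the theorem follows from $\beta\ge\tau/R_0$ and $\tau\ge\rho$.

Suppose $I\le1/2$. Run the learner under both distributions with the same features, label coins and internal randomness. The runs agree until a point of $\Gamma$ is requested, which happens with probability at most $I$. While they agree, each unrequested point of $\Gamma$ causes a mistake in one of them. Their expected mistakes therefore sum to at least $T\mu(\Gamma)/2-I$. Inequality (1) completes the proof. ∎

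## B Proofs of Generalization and Label Complexity Guarantees

### B.1 Finite Classes

*Proof of Theorem 2.* Maintain a set $V$, initially $\mathcal F$. At the start of epoch $k=0,1,\dots$, choose $f,f'\in V$ maximizing $\Lambda=\Pr[f\ne f']$, and merge them. With $b$ as in Lemma 1, cancel requests at random, predicting $+1$ instead, so as to remove request mass $b/2$ (or all requests, if fewer remain). The resulting rule has rate at most $\rho-\min\{\rho,\Lambda/2\}$ and error at most $3\max_{V}\mathrm{err}$.

Let $Z$ be the set on which the members of $V$ disagree. Mark each round with probability $\kappa=\min\{\rho,\Lambda/2\}/\Pr[Z]$, or $\kappa=1$ if $\Pr[Z]=0$. This is a probability because $\Pr[Z]\ge\Lambda$. On marked rounds, also request on $Z$. The learner thus keeps the budget. While $f^*\in V$, we have $\Pr[Z]\le\min\{1,\theta\Lambda\}$, and hence $1/\kappa\le2\theta+1/\rho$.

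Put $\lambda=2^{-k}$ and $\delta_k=\delta2^{-k-2}$. End the epoch after $m_k=\lceil C\ln(|\mathcal F|/\delta_k)/\lambda\rceil$ marked rounds. Let $P_f=\Pr[f(x)=-y,\ x\in Z]$, and let $\hat P_f$ be its empirical value on these rounds. By Chernoff bounds, with probability at least $1-2\delta_k$, the epoch lasts at most $\lceil2m_k/\kappa\rceil$ rounds and every $f\in V$ satisfies
$$\hat P_f\le2P_f+\lambda,\qquad P_f\le2\hat P_f+\lambda.$$

Retain the rules with $\hat P_f\le4\min_V\hat P+3\lambda$. Members of $V$ agree outside $Z$, so $f^*$ minimizes $P_f$ over $V$, and the two inequalities show that it is retained. They also show that every retained rule has $P_f\le16P_{f^*}+15\lambda$, and hence error at most $16\eta+15\lambda$.

Thus the loss in epoch $k$ is $O(\eta+2^{-k})$. Any round $t$ of that epoch satisfies $t\le C(\theta+1/\rho)2^k\ln(|\mathcal F|/\delta_k)$ and $k\le1+\log_2t$. A union bound over epochs finishes the proof. ∎

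### B.2 The Batch Learner

Write $z=yx$, so that $\mathrm{err}(f_{u,s})=\Pr[u\cdot z<-s]$ for $s\ge0$. Since $z=\pm x$, every set $E$ satisfies $\Pr[z\in E]\le2\mu(E)$. For unit vectors $u,w^*$ and $s>0$,
$$\mathrm{err}(f_{u,\tau+s})\le\mathrm{err}(f_{w^*,\tau})+\Pr\big[\,|g|\,\angle(u,w^*)>s\,\big].\tag{4}$$
The density of $|g|$ is at most $0.8$ everywhere, and at least $0.6$ on $[0,0.7]$.

Norms and inner products of polynomials are taken in $L^2(\mu)$. For a unit vector $u$, let $\mathcal P_u$ be the space of mean-zero polynomials of degree at most four that depend only on the component orthogonal to $u$. For a set $S$ of sample points, let $p_S\in\mathcal P_u$ be the polynomial satisfying
$$\langle p_S,p\rangle=\frac1{|S|}\sum_{z\in S}p(z)\qquad\text{for all }p\in\mathcal P_u.$$
Its coefficients in an orthonormal Hermite basis are the averages of the basis elements over $S$.

Define $Q(s)=(s+0.8)(s+9)(s-1)^2$ and $\sigma^2=\mathbb E\,Q(g)^2$. Set
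$$B=C_1\ln^2K,\qquad D=\lceil8B^2\sigma^2\rceil,\qquad J=\lceil4D\ln K\rceil.$$
We choose the absolute constant $C_1$ large, and then $C_0$ large.

> **Algorithm 2: FIT**
>
> Let $w$ be any unit vector and $\alpha=\pi$. While $\alpha\ge1000\varepsilon$:
>
> 1. Put $\Delta=\alpha/K$. Grow a tree from the root $w$, and also from $-w$ when $\alpha=\pi$, by calling EXAMINE on every node of depth less than $J$.
> 2. Put $s=\tau+\alpha/1000$. Call a node $u$ *accepted* if at most $\varepsilon n$ sample points have $u\cdot z<-s$. If no node is accepted, fail.
> 3. (*Merge.*) If two accepted nodes satisfy $\angle(u,u')>\alpha/3$, let $f$ request on $\{\max(|u\cdot x|,|u'\cdot x|)\le s\}$ and otherwise predict $\mathrm{sgn}((u+u')\cdot x)$. Compute its rate, a two-dimensional integral, to accuracy $\alpha/6000$. Fail if the estimate exceeds $\rho-\alpha/2000$, and otherwise return $(f,u,\alpha)$.
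> 4. If there is no such pair, replace $w$ by any accepted node and halve $\alpha$.
>
> (*Narrow.*) When the loop ends, return $(f_{w,(\tau-\alpha/500)_+},w,\alpha)$.
>
> **EXAMINE$(u)$**
>
> 1. If more than $\varepsilon n$ sample points have $u\cdot z<-\tau-K\alpha$, make $u$ a leaf and stop examining it.
> 2. Let $S$ be the sample points with $-\tau-K\alpha\le u\cdot z<\Delta-\tau$. While $|S|>\varepsilon n$ and $\|p_S\|>B$, record $p=p_S/\|p_S\|$ and delete the points with $|p(z)|>B/2$ from $S$. Fail if more than $K^3$ polynomials are recorded.
> 3. (*Cover.*) If $|S|\le\varepsilon n$, let $A$ be the set of $x\in Z(u,\alpha)$ such that $\max(|p(x)|,|p(-x)|)>B/2$ for some recorded $p$. Let $f$ request on $A\cup\{|u\cdot x|\le\tau-\Delta\}$ if $\Delta\le2\tau$, and nowhere if $\Delta>2\tau$. Elsewhere it predicts $\mathrm{sgn}(u\cdot x)$. FIT returns $(f,u,\alpha)$.
> 4. Otherwise, let $U$ be spanned by the eigenvectors of $M=\mathbb E_\mu[\nabla p_S\nabla p_S^\top]$ with eigenvalue at least $1/(2\sigma^2)$. The children of $u$ form an angular $(\Delta/D)$-net of the unit vectors in $\mathrm{span}(u,U)$ that lie within angle $2\alpha$ of $w$.

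We use three standard facts.

- A polynomial of degree at most four and norm one satisfies $\mu(|p|>s)\le Ce^{-c\sqrt s}$ [Janson, 1997].
- For a class of VC dimension $v$, with probability at least $1-\delta$, the true and empirical probabilities of every member satisfy $P\le2\hat P+\lambda$ and $\hat P\le2P+\lambda$, where $\lambda=C(v\ln n+\ln(1/\delta))/n$ [Boucheron et al., 2005].
- Taking $k$-fold intersections multiplies VC dimension by $O(k\ln 2k)$ [Blumer et al., 1989].

**Lemma 2.** *With probability at least $1-\delta$, the sample $z_1,\dots,z_n$ has both of the following properties.*

(a) *Every intersection of at most $2K^3+2$ sets of the form $\{p<0\}$ or $\{p\le0\}$, with $\deg p\le4$, satisfies $P\le2\hat P+10^{-5}\varepsilon$ and $\hat P\le2P+10^{-5}\varepsilon$.*

(b) *Every $p$ of degree at most four and norm one satisfies $\sum_i|p(z_i)|\,\mathbf 1[|p(z_i)|>K^2]\le\varepsilon n$.*

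*Proof.* The ratio $\ln(nd/\delta)/K$ can be made smaller than any fixed constant by taking $C_0$ large. The class in (a) has VC dimension $O(d^4K^3\ln K)$. Hence $\lambda\le Cd^4K^5/n\le10^{-5}\varepsilon$, with failure probability $\delta/3$.

For (b), we have $\Pr[|p(z)|>K^2]\le Ce^{-cK}\le1/n$. The VC bound for single polynomial inequalities shows that, with failure probability $\delta/3$, the sum has at most $Cd^4K$ nonzero terms for every $p$. Except with probability $2nde^{-K/2}\le\delta/3$, all sample coordinates have magnitude at most $\sqrt K$. Each of the $O(d^4)$ orthonormal Hermite polynomials is then at most $CK^2$ in magnitude on the sample. Cauchy–Schwarz gives $|p(z_i)|\le Cd^2K^2$. The sum is therefore at most $Cd^6K^3\le\varepsilon n$. ∎

Call a sample with these properties *good*.

**Lemma 3.** *On a good sample, EXAMINE never fails. On any sample, a set $A$ constructed by EXAMINE has $\mu(A)\le\Delta/100$.*

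*Proof.* A recorded $p$ has average $\|p_S\|>B$ over $S$. Let $\nu$ be the fraction of $S$ that it deletes. By (b) and $|S|>\varepsilon n$, we have $B<B/2+K^2\nu+1$. So $\nu\ge K^{-2}$, and the loop stops within $K^2\ln(1/\varepsilon)+1\le K^3$ steps.

Under $\mu$, the recorded polynomials are independent of $u\cdot x$. Hence
$$\mu(A)\le2K\alpha\cdot2K^3\cdot Ce^{-c\sqrt{B/2}}\le\frac{\alpha}{100K}$$
when $C_1$ is large. ∎

**Lemma 4.** *Suppose the sample is good, $\mathrm{err}(f_{w^*,\tau})\le10^{-5}\varepsilon$ and $\angle(w,w^*)\le\alpha$. Let $\phi=\angle(u,w^*)$ satisfy $20\Delta\le\phi\le\min\{\alpha,\pi/2\}$. Then EXAMINE$(u)$ either returns an output or creates a child within angle $(1-\frac1{4D})\phi$ of $w^*$.*

*Proof.* By (4) and (a), step 1 does not make $u$ a leaf. If there is no output, step 2 ends with $|S|>\varepsilon n$ and $\|p_S\|\le B$.

Write $w^*=u\cos\phi+v\sin\phi$, where $v$ is a unit vector orthogonal to $u$. By (a), all but a fraction $10^{-4}$ of $S$ satisfies $w^*\cdot z\ge-\tau$. These points also have $u\cdot z<\Delta-\tau$, so
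$$v\cdot z\ge-\tau\tan(\phi/2)-\Delta\cot\phi\ge-0.68-0.05>-0.8.$$
The polynomial $Q$ is nonnegative on $[-0.8,\infty)$ and is at least $-2000$ everywhere. So the average of $Q(v\cdot z)$ over $S$ is at least $-0.2$. On the other hand,
$$Q(s)=(s+9)(s^3-1.2s^2-0.6s+0.8),\qquad \mathbb E\,Q(g)=2.4-3.6=-1.2.$$
Thus $Q(v\cdot x)+1.2$ belongs to $\mathcal P_u$ and has inner product at least $1$ with $p_S$.

Let $m(s)=\mathbb E_\mu[p_S\mid v\cdot x=s]$. Then $\mathbb E\,m(g)=0$ and $\mathbb E[m(g)Q(g)]\ge1$. Cauchy–Schwarz, the Gaussian Poincaré inequality and Jensen's inequality give
$$\sigma^{-2}\le\mathbb E\,m(g)^2\le\mathbb E\,m'(g)^2\le v^\top Mv.$$
The Hermite expansion gives $\mathrm{tr}\,M\le4\|p_S\|^2\le4B^2$. Let $\Pi$ be the projection onto $U$. Then $v^\top Mv\le4B^2\|\Pi v\|^2+\sigma^{-2}/2$, so $\|\Pi v\|^2\ge1/D$.

Since $Mu=0$, the space $U$ is orthogonal to $u$. The normalized projection $\bar u$ of $w^*$ onto $\mathrm{span}(u,U)$ therefore satisfies
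$$\sin\angle(\bar u,w^*)=\|v-\Pi v\|\sin\phi\le\Big(1-\frac1{2D}\Big)\sin\phi.$$
By concavity of the sine, $\angle(\bar u,w^*)\le(1-\frac1{2D})\phi$. In particular $\angle(\bar u,w)\le2\alpha$. Some child is then within $\Delta/D\le\phi/(20D)$ of $\bar u$, which proves the claim. ∎

**Lemma 5.** *For unit vectors $u,u'$ and $s\in[0,1]$, we have $\Pr[f_{u,s}\ne f_{u',s}]\ge\angle(u,u')/35$.*

*Proof.* Project onto a plane containing $u$ and $u'$, and put $\phi=\angle(u,u')$. The radius is at least $2$ with probability $e^{-2}$. At such a radius, $\{u\cdot x>s\}$ and $\{u'\cdot x>s\}$ are arcs of a common length in $[2\pi/3,\pi]$, with centers $\phi$ apart. The part of the first outside the second has length at least $2\phi/3$. Adding its antipodal copy gives probability at least $2\phi/(3\pi e^2)\ge\phi/35$. ∎

*Proof of Proposition 1.*

**Running time.** The trace bound gives $\dim U\le D$. A grid yields each net with $(KD)^{O(D)}$ points. A tree therefore has $\exp(O(JD\ln(KD)))=\exp(O(\ln^{10}K))$ nodes, which is $(d/(\varepsilon\delta))^{o(1)}$. There are $O(\ln(1/\varepsilon))$ trees, and all other operations take polynomial time.

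We check (i) and (ii) for each kind of output. The error bounds assume a good sample.

**Cover.** Let $E$ be the union of $\{u\cdot z<-\tau-K\alpha\}$ and
$$\{-\tau-K\alpha\le u\cdot z<\Delta-\tau,\ \ |p(z)|\le B/2\text{ for all recorded }p\}.$$
Each part contains at most $\varepsilon n$ sample points, so $\Pr[z\in E]\le5\varepsilon$ by (a). This gives the second bound in (ii). Observe that every example with $x\notin A$ and $u\cdot z<\Delta-\tau$ has $z\in E$.

If $\Delta\le2\tau$, every error of $f$ is such an example, so $\mathrm{err}(f)\le5\varepsilon$. The rate is at most $\rho-0.6\min\{\Delta,\tau\}+\Delta/100\le\rho-\Delta/4$.

If $\Delta>2\tau$, the rate is zero. The slab $\{|u\cdot x|<\Delta/2\}$ has mass at least $0.3\Delta$, and all its examples satisfy $u\cdot z<\Delta-\tau$. Hence $0.3\Delta\le5\varepsilon+\Delta/100$, which implies $\mu(A)\le\varepsilon$. Every error also satisfies $u\cdot z<\Delta-\tau$, so $\mathrm{err}(f)\le5\varepsilon+\mu(A)\le6\varepsilon$.

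**Merge.** Passing the rate check implies $\mathrm{rate}(f)\le\rho-\alpha/3000$, which gives (i). By (a), both $f_{u,s}$ and $f_{u',s}$ have error at most $3\varepsilon$, which rules out $u'=-u$. Almost surely, the sign of $(u+u')\cdot x$ is that of the score with larger magnitude. So $f$ is a merge of these two rules, and (ii) follows from Lemma 1.

Lemmas 1 and 5 also give
$$\mathrm{rate}(f)\le\rho+\frac\alpha{1000}-\frac12\Big(\frac\alpha{105}-6\varepsilon\Big)\le\rho-\frac{\alpha}{1500},$$
using $\alpha\ge1000\varepsilon$. Thus the rate check passes on every good sample.

**Narrow.** The vector $w$ was accepted at scale $2\alpha$, so $\mathrm{err}(f_{w,\tau+\alpha/500})\le3\varepsilon$. Reducing the threshold by at most $\alpha/250$ adds at most $0.8\alpha/250\le4\varepsilon$ to the error. The rate is either zero or at most $\rho-0.6\alpha/500$.

**Proof of (iii).** We show by induction that $\angle(w,w^*)\le\alpha$. This holds at $\alpha=\pi$. Whenever it holds, all nodes are within $3\alpha$ of $w^*$, so any output satisfies the angle bound.

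Some root is within $\min\{\alpha,\pi/2\}$ of $w^*$. Suppose EXAMINE returns no output. Since $(1-\frac1{4D})^J\le1/K$, repeated use of Lemma 4 produces a node within $20\Delta$ of $w^*$. By (4), its error at threshold $\tau+\alpha/1000$ is at most
$$10^{-5}\varepsilon+\Pr[|g|>K/20000]\le2\cdot10^{-5}\varepsilon.$$
By (a), this node is accepted. With Lemma 3 and the rate check above, this excludes every way of failing. If FIT does not merge, the new center is within $\alpha/3+20\alpha/K\le\alpha/2$ of $w^*$, which completes the induction. ∎

### B.3 The Online Guarantee

*Proof of Theorem 3.* Epoch $0$ requests at rate $\rho$. Afterwards, marking adds at most $\kappa\mu(Z)\le\min\{\rho,\alpha/(4K)\}$ to the rate. By (i), the learner keeps the budget. Additional requests create no errors, so each round's conditional loss is at most twice the error of the current rule $f$.

Conditionally on the past, the examples stored in epoch $k$ are i.i.d. from a distribution $\mathcal D_k$ with marginal $\mu$, and $\mathcal D_0=\mathcal D$. By Proposition 1 and a Chernoff bound, with probability at least $1-2\sum_k\delta_k=1-\delta$, properties (ii) and (iii) hold in every epoch and epoch $k$ lasts at most $Cn_kK_k^2/\rho$ rounds. We work on this event.

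**Transferring errors to $\mathcal D$.** Let $(f^{(k)},w_k,\alpha_k)$ be the output of epoch $k$. Put $b_k=\mathrm{err}_{\mathcal D}(f_{w_k,\tau+K_k\alpha_k})$ and $b_{-1}=0$. Every rule $f$ satisfies
$$\mathrm{err}_{\mathcal D}(f)\le2\,\mathrm{err}_{\mathcal D_k}(f)+b_{k-1}.$$
Indeed, the stored labels are true on the rim. In the region of smaller margin, every prediction errs under $\mathcal D_k$ with probability $1/2$. In the region of larger margin, the stored and true labels differ on mass exactly $b_{k-1}$. By (ii), every output therefore satisfies
$$\mathrm{err}_{\mathcal D}(f^{(k)})\le b_{k-1}+14\varepsilon_k,\qquad b_k\le b_{k-1}+10\varepsilon_k.\tag{5}$$

Let $k^*$ be the last index with $\eta\le10^{-6}\varepsilon_k$, or $\infty$ if $\eta=0$. If there is no such index, then $\eta>10^{-9}$ and the theorem is trivial.

**Epochs up to $k^*$.** We claim that each of them returns an output with $\angle(w_k,w^*)\le3\alpha_k$. For $k=0$ this is (iii). Suppose it holds for $k$. The set
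$$\{x:|(w_k-w^*)\cdot x|>K_k\alpha_k\}$$
has mass at most $\Pr[|g|>K_k/3]\le10^{-6}\varepsilon_{k+1}$. Outside this set, $f_{w^*,\tau}$ makes no error on an imputed label: it requests where a coin was stored, and agrees where a sign was stored. Hence
$$\mathrm{err}_{\mathcal D_{k+1}}(f_{w^*,\tau})\le\eta+10^{-6}\varepsilon_{k+1}.$$
If $k+1\le k^*$, then (iii) applies again, which proves the claim. For all $k\le k^*$, inequality (4) now gives $b_k\le\varepsilon_k$, and (5) gives $\mathrm{err}_{\mathcal D}(f^{(k)})\le16\varepsilon_k$.

**Later epochs.** The center may now drift from $w^*$, but (5) remains valid. Summing the geometric series gives $b_k\le11\varepsilon_{k^*}$. Every rule adopted at or after the end of epoch $k^*$ thus has error at most $18\varepsilon_{k^*}=O(\eta)$. This includes a rule kept forever after a failure.

**Conversion to rounds.** The loss during epoch $k$ is therefore $O(\eta+\varepsilon_k)$. Any round $t$ of that epoch satisfies
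$$t\le\sum_{j\le k}\frac{Cn_jK_j^2}{\rho}\le\frac{Cd^6K_k^8}{\rho\,\varepsilon_k}.$$
For $k\ge1$ we also have $t\ge n_{k-1}\ge1/\varepsilon_{k-1}$, so $K_k=O(\ln(dt/\delta))$ for every $k$. Solving for $\varepsilon_k$ gives the stated loss. Finally, each call to FIT made by round $t$ has $1/\varepsilon_k\le t$, which gives the running time. ∎
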